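# Common-Value First-Price Auctions with Three or More Bidders Need Not Have Approximate Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical solvers for auction games replace the type and bid spaces by grids. With private values, an equilibrium of the finite game is an approximate Bayes-Nash equilibrium (BNE) of the continuous auction. We ask whether any solver can offer this guarantee when values are interdependent, and show that the answer depends on the number of bidders. For two bidders in a first- or second-price auction, with values in the range of bids and a prior that has a density with respect to its marginals, the guarantee holds if the bidders use interleaved grids. For every $n\ge3$, we construct a first-price auction with a pure common value and an $\varepsilon>0$ such that no mixed strategy profile is an $\varepsilon$-BNE. This holds under every tie-breaking rule that depends on the bids and always sells the object, and the value is nondecreasing in the signals. Under uniform tie-breaking, the same failure occurs with affiliated, conditionally i.i.d. signals and a non-monotone value. Our constants $\varepsilon$ are very small, but the failure is generic: for $n\geq 3$ it occurs on an open and dense set of common-value prior densities in the $L^1$ norm.

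*Key words:* auctions, common values, Bayes-Nash equilibrium, existence, discretization

## 1. Introduction

Bayes-Nash equilibria of auctions can rarely be derived by hand, so analysts increasingly compute them. A general approach is due to Bichler, Fichtl, and Oberlechner (2022). They discretize observations and bids, learn an equilibrium of the finite game by simultaneous online dual averaging (SODA), and read the result as a strategy profile of the continuous auction. Their Theorem 1 justifies the last step for single-object auctions: an $\varepsilon$-BNE of the finite game is an approximate BNE of the continuous game, with an additional error proportional to the mesh.

That theorem assumes private values. The method is also intended for interdependent and common values, where analytical solutions are especially scarce, and the authors point out that even the existence of equilibrium is unknown in general. Examples without an *exact* equilibrium have been known since Jackson et al. (2002). They need not trouble a numerical method, which only promises a small utility loss. The relevant question is whether profiles with arbitrarily small loss exist at all.

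We answer this question for sealed-bid first-price auctions.

With two bidders, approximate equilibria exist for arbitrary interdependent values in the range of bids, provided that the prior has a density with respect to its marginals. Theorem 1 shows that the discretization guarantee holds once the two bidders are given alternating grid points. It covers second-price auctions and risk aversion as well.

With three or more bidders, no solver can have such a guarantee, even for a pure common value. Theorem 2 gives a first-price auction with finitely many signals in which the loss of every strategy profile exceeds a fixed positive constant. The profile may be mixed, asymmetric, and non-monotone. The tie-breaking rule may depend on the bidders' identities and on all bids, as long as it sells the object to a highest bidder. Every discretization of this auction has an exact equilibrium, but refining the grid does not drive the loss in the continuous auction to zero.

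The classical existence theory for common values rests on two assumptions: signals are affiliated, and the value increases with them. Neither is sufficient alone, even for approximate existence. In Theorem 2 the value is monotone. In Theorem 3, which assumes uniform tie-breaking, the signals are affiliated and conditionally i.i.d.

Finally, a lower bound on the loss survives perturbations of the prior. We use this in Theorem 4 to show that, for $n\ge3$, the common-value densities that admit an equilibrium are nowhere dense in $L^1$. With two bidders, every such density admits one.

Section 2 reviews related work. Section 3 introduces the model and treats two bidders, and Section 4 states the nonexistence results. Section 5 discusses certificates and limitations, and Section 6 concludes. The proofs of the theorems are in the appendices.

## 2. Related Literature

Our results belong to the literature on existence of equilibrium in auctions and to the literature on computing equilibria.

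### 2.1. Equilibrium in Auction Games

Milgrom and Weber (1982) construct an equilibrium for symmetric auctions with affiliated signals and monotone values. Reny and Zamir (2004) prove existence for asymmetric first-price auctions under assumptions of the same kind. They avoid ties by giving the bidders disjoint finite bid sets, a device that we borrow for Theorem 1. Jackson and Swinkels (2005) dispense with affiliation when values are private. Olszewski and Siegel (2023) verify the conditions of Reny (1999) for several classes of games with ties, including certain common-value first-price auctions.

On the negative side, Jackson et al. (2002) give a two-bidder first-price auction with interdependent values and no exact equilibrium. They restore existence by letting the tie-breaking rule depend on reported types. Jackson (2009) gives a nonexistence example for second-price auctions with private and common value components.

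The work closest to ours concerns common-value auctions with an uncertain number of bidders. Lauermann and Wolinsky (2022) show that bidders may pool on one bid when participation is higher in the bad state, because winning a tie is then good news. We use this mechanism. Lauermann and Speit (2023) show that with a Poisson number of bidders an exact symmetric equilibrium can fail to exist, and they study equilibria on a grid instead. We fix the number of bidders and exclude all approximate equilibria, including asymmetric ones. To our knowledge, no such example was known for a standard first-price auction.

Games without approximate equilibria are known elsewhere. Sion and Wolfe (1957) give a discontinuous zero-sum game without a value. Laraki et al. (2005) find a divide between two and three players in games of timing that parallels ours. Simon and Tomkowicz (2018) construct a Bayesian game without approximate equilibria on an uncountable state space. The information structures in Theorems 2 and 3 are finite.

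### 2.2. Equilibrium Computation

Much of the work following Bichler et al. (2022) asks why learning converges in discretized private-value auctions (Ahunbay and Bichler 2024, Bürgermeister et al. 2026). Heymann (2026) shows that the tie-breaking rule can decide whether fictitious play converges. We study the next step, from the finite game back to the continuous auction. Our results therefore do not depend on the learning algorithm.

## 3. Model and Discretization

We first fix notation and describe the obstacle informally. We then define the discretized game and treat two bidders.

### 3.1. Notation

There are $n$ bidders and one object. Bidder $i$ receives an observation, or signal, $o_i$ in a Polish space $\mathcal O_i$. Throughout, the prior $F$ over observation profiles has a density $f$ with respect to the product of its marginals $F_1,\dots,F_n$. This holds whenever the observation spaces are finite or $F$ has a Lebesgue density.

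Bids lie in $[0,1]$. A *tie-breaking rule* is a measurable map $x:[0,1]^n\to[0,1]^n$ such that $\sum_i x_i(b)=1$, and $x_i(b)>0$ only if $b_i$ is a highest bid. The *uniform* rule gives all highest bidders the same probability. The utility of bidder $i$ is
$$u_i(b,o)=x_i(b)\,w_i^+(b,o)+(1-x_i(b))\,w_i^-(b,o),$$
where $w_i^+$ and $w_i^-$ are her expected utilities from winning and losing, given all observations. These functions are bounded, measurable in $o$, and $K$-Lipschitz in $b$.

In a *common-value first-price auction*, the object has one random value $v\in[0,1]$ for all bidders, $w_i^+(b,o)=\mathbb E[v\mid o]-b_i$, and $w_i^-=0$. In the second-price auction, the winner pays the highest competing bid instead.

A strategy is a Markov kernel $\sigma_i(db_i\mid o_i)$, or equivalently a distributional strategy (Milgrom and Weber 1985). Let $\tilde u_i(\sigma)$ be the ex-ante expected utility. The *loss* of a profile is
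$$\ell(\sigma)=\max_i\ \sup_{\sigma_i'}\ \big[\tilde u_i(\sigma_i',\sigma_{-i})-\tilde u_i(\sigma)\big].$$
The profile is an *$\varepsilon$-BNE* if $\ell(\sigma)\le\varepsilon$, and a BNE if $\ell(\sigma)=0$. Every interim $\varepsilon$-equilibrium is an $\varepsilon$-BNE in this sense, so our negative results cover that notion too.

### 3.2. An Illustrative Example

The following sketch is informal and uses rescaled bids. There are three bidders. When exactly two of them observe a signal $M$, the object is valuable, and the third bidder has a signal that makes her bid almost nothing. When all three observe $M$, which is far more likely, the object is worthless. If the rivals' bids after $M$ have distribution functions $G_j$ and $G_k$, a bid $b$ that does not tie earns approximately
$$G_j(b)+G_k(b)-b\,G_j(b)\,G_k(b).$$
At high enough prices, a bidder wants to beat one rival but not both.

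Suppose that all three bid $c$ and ties are broken uniformly. Each earns $1-c/3$. A slightly higher bid earns $2-c$, and a lower bid earns $0$. For $3/2<c<3$, tying is strictly better than both alternatives. We will show that a mass point is in fact forced in every sufficiently accurate equilibrium.

Now add a rare signal $X$. Two bidders who observe $X$ want to beat each other, but they lose money if they beat or tie a bidder who observes $M$. Each therefore wants to submit the highest bid strictly below $c$. Whatever distribution her opponent uses on $[0,c)$, she can beat it with probability close to one. They cannot both do so, and hence one of them has a substantial gain from deviating. On a grid, they simply tie one step below $c$, and the deviation is invisible.

With only two bidders, the payoff from a tie is an average of the payoffs just above and just below it. A tie is then never strictly better than both.

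### 3.3. Discretization

A discretized game $G^d$ of the auction $G$ consists of a finite Borel partition of each $\mathcal O_i$ and a finite bid set $\mathcal A_i^d$ for each bidder. Bidder $i$ learns only the cell of her observation. Every profile of $G^d$ is a profile of $G$ with the same expected utilities.

Let a bar denote the average, with respect to $F_1\otimes\dots\otimes F_n$, over the product of cells containing $o$. We measure the coarseness of the partitions by
$$\delta_\tau=\max_i\sum_{\pm}\int\sup_b\Big|f(o)\,w_i^\pm(b,o)-\overline{f w_i^\pm}(b,o)\Big|\,dF_1\cdots dF_n .$$
If the functions $fw_i^\pm$ are uniformly Lipschitz in $o$, then $\delta_\tau$ is at most proportional to the largest cell diameter. In general, it can be made arbitrarily small (Lemma 1).

For two bidders and $\delta_\alpha=1/(2m)$ with $m\in\mathbb N$, the *interleaved grids* assign the even multiples of $\delta_\alpha$ in $[0,1]$ to bidder 1 and the odd multiples to bidder 2.

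### 3.4. Approximation with Two Bidders

We need a condition at the two ends of the bid range. For all $o$,
$$w_2^+((0,0),o)\ge w_2^-((0,0),o),\qquad w_2^+((1,1),o)\le w_2^-((1,1),o).\tag{1}$$
It holds in first- and second-price auctions with arbitrary interdependent values in $[0,1]$ and any nondecreasing Lipschitz utility for money.

**Theorem 1.** *Let $G$ be a two-bidder auction as in Section 3.1 that satisfies (1), with any tie-breaking rule. Every $\varepsilon$-BNE of a discretized game with interleaved grids is an $(\varepsilon+K\delta_\alpha+\delta_\tau)$-BNE of $G$. In particular, $G$ has an $\varepsilon$-BNE for every $\varepsilon>0$.*

The idea is that each bidder owns a grid point between any two consecutive points of her rival. She can imitate every bid that does not tie, and she can imitate a tie by randomizing between its two neighbors.

The example of Jackson et al. (2002) shows that exact equilibria need not exist in this generality. With a common value they do.

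**Proposition 1.** *Every two-bidder common-value first-price auction as in Section 3.1 has a BNE, for every tie-breaking rule.*

We claim no novelty for this proposition, whose argument is that of Reny (1999); see also Olszewski and Siegel (2023). We include it for comparison with Theorem 4. Both proofs are in Appendix A.

## 4. Three or More Bidders

We give two constructions, each of which keeps one of the two classical assumptions, and then turn to generic priors.

### 4.1. Monotone Values

**Theorem 2.** *For every $n\ge3$, there are an $\varepsilon>0$ and a common-value first-price auction with $n$ bidders such that:*

*(i) each bidder has finitely many, linearly ordered observations, and $v\in\{0,1\}$ is a nondecreasing function of the observation profile;*

*(ii) there is no $\varepsilon$-BNE under any tie-breaking rule as defined in Section 3.1.*

The proof in Appendix B follows Section 3.2, with one addition. A biased rule might let a bidder with signal $X$ bid exactly $c$ and safely lose the tie. We therefore add a second rare signal $Y$, whose holders want to beat the mass point but not each other. They compete to submit the lowest bid strictly above $c$. A bidder who tends to win ties at $c$ cannot bid $c$ after $X$, and one who tends to lose them cannot bid $c$ after $Y$. Among three bidders, two are of the same kind, and these two have no approximate equilibrium between them.

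### 4.2. Affiliated Signals

**Theorem 3.** *For every $n\ge3$, there are an $\varepsilon>0$ and a common-value model with $n$ bidders, four ordered states, and three ordered observations such that:*

*(i) the observations are i.i.d. given the state and have the monotone likelihood ratio property, so they are affiliated, and the values in the four states are $0,1,0,1$;*

*(ii) under uniform tie-breaking, the first-price auction has no $\varepsilon$-BNE, and the second-price auction has no symmetric $\varepsilon$-BNE.*

The proof is in Appendix C. The restriction to symmetric profiles is necessary in the second-price auction, where it is always an equilibrium for one bidder to bid 1 and for the others to bid 0.

Moving each value by at most $\varepsilon/4$ changes every loss by at most $\varepsilon/2$. We can therefore make the four values distinct and identify the state with the value. This gives a mineral rights model, with observations that are i.i.d. given the value, for which (ii) holds with $\varepsilon/2$. Its likelihood ratios are not monotone in the value.

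### 4.3. Generic Priors

Let $\mathcal D_n$ be the set of probability densities of $(o_1,\dots,o_n,v)$ on $[0,1]^{n+1}$, with the $L^1$ distance. For $\varphi\in\mathcal D_n$, let $\lambda(\varphi)$ be the infimum of the loss in the common-value first-price auction, over all tie-breaking rules and all strategy profiles.

**Theorem 4.** *For $n\ge3$, the set $\{\varphi:\lambda(\varphi)>0\}$ is open and dense in $\mathcal D_n$. In particular, it contains smooth, strictly positive densities, and the densities that admit a BNE under some tie-breaking rule are nowhere dense.*

Thus the failure does not depend on discrete types or on observation profiles of probability zero. The proof is in Appendix D.

## 5. Discussion

We first describe what a solver can still certify, and then the limits of our results.

### 5.1. Ex-Post Certificates

For the auction of Theorem 2, every discretized game has an equilibrium whose loss on the grid is zero, while its loss in the continuous auction exceeds a fixed constant. With interdependent values, a small loss on the grid is therefore not a certificate. A valid certificate needs one additional test bid in each gap.

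**Proposition 2.** *Let $G$ be an auction as in Section 3.1 and $s$ a profile of a discretized game. Let $\mathcal A$ be a finite set that contains $0$, $1$, and all bid grids, and has gaps of at most $\delta$. Let $\ell^+(s)$ be the largest gain, under the tie-breaking rule of $G$, from a deviation that is constant on cells and uses points of $\mathcal A$ or midpoints of its gaps. Then*
$$\ell^+(s)\le\ell(s)\le\ell^+(s)+K\delta/2+\delta_\tau .$$

*Proof.* The first inequality is immediate. For the second, move every deviating bid outside $\mathcal A$ to the midpoint of its gap. The deviator's allocation is unchanged, so she loses at most $K\delta/2$. Then apply Lemma 1. $\square$

A solver that evaluates $\ell^+$ can verify its output for any number of bidders, although it may have to report failure.

### 5.2. Limitations

The constants $\varepsilon$ in Theorems 2 and 3 are extremely small, and we have not optimized them. The theorems rule out a guarantee that improves with the mesh. They do not show that errors are large in typical applications, and they do not affect the common-value experiments of Bichler et al. (2022), where analytical equilibria are known. Theorem 4 is a statement about the $L^1$ topology only.

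Our tie-breaking rules always sell the object. If tied bidders all lose, as in the experiments of Bichler et al. (2022), then it is trivially an equilibrium for everyone to bid 1 and for the object to remain unsold. Rules that use additional messages, as in Jackson et al. (2002), are also outside our model. Finally, Theorem 1 does not assert that any particular learning algorithm converges in the finite game.

## 6. Conclusions

The discretization guarantee for private-value auctions extends to interdependent values with two bidders, once their grids are interleaved. With three or more bidders it has no general extension, because even a common-value first-price auction may have no approximate equilibrium to find. Solvers for such auctions need structural assumptions, or they must check their output against bids between the grid points. It remains open how large the unavoidable loss can be, and whether the failure occurs for a common value with independent observations.

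## Appendix A: Proofs of Theorem 1 and Proposition 1

**Lemma 1.** *Let $s_{-i}$ be strategies of $G^d$, let $\sigma_i$ be any strategy, and let $\bar\sigma_i$ be its $F_i$-average on each cell. Then $\tilde u_i(\sigma_i,s_{-i})\le\tilde u_i(\bar\sigma_i,s_{-i})+\delta_\tau$. Moreover, $\delta_\tau\to0$ along refining partitions that generate the Borel $\sigma$-algebras.*

*Proof.* Write $\tilde u_i(\sigma_i,s_{-i})$ as an integral with respect to the product of the marginals. Replacing $fw_i^\pm$ by the cell averages changes it by at most $\delta_\tau$. Within a cell, the new integrand depends on $o_i$ only through $\sigma_i$, so we may replace $\sigma_i$ by $\bar\sigma_i$. All strategies are now constant on cells, so undoing the averaging does not change the integral. This proves the inequality.

For each fixed $b$, the cell averages converge to $fw_i^\pm(b,\cdot)$ in $L^1$ by martingale convergence. The two functions are Lipschitz in $b$ with constants $K\bar f(o)$ and $Kf(o)$, each of which integrates to $K$. Taking a fine finite net of bid profiles gives $\delta_\tau\to0$. $\square$

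**Lemma 2.** *Consider two bidders $i\neq j$ with interleaved grids, and assume (1). For each $b\in[0,1]$ there is a random bid $\rho(b)\in\mathcal A_i^d$, with a distribution measurable in $b$, such that for all $o$ and all $b_j\in\mathcal A_j^d$,*
$$\mathbb E\,u_i((\rho(b),b_j),o)\ge u_i((b,b_j),o)-K\delta_\alpha .$$

*Proof.* If $b\notin\mathcal A_j^d$, let $\rho(b)$ be the point of $\mathcal A_i^d$ at distance less than $\delta_\alpha$ from $b$. It wins against the same bids in $\mathcal A_j^d$ as $b$.

If $b\in\mathcal A_j^d\cap(0,1)$, let $\rho(b)$ be $b+\delta_\alpha$ with probability $x_i(b,b)$, and $b-\delta_\alpha$ otherwise. Again the winning probability against every $b_j\in\mathcal A_j^d$ is unchanged.

The remaining case is $i=2$ and $b\in\{0,1\}$. Take $\rho(0)=\delta_\alpha$ and $\rho(1)=1-\delta_\alpha$. A tie at 0 becomes a win and a tie at 1 becomes a loss, and both changes are weakly beneficial by (1). In every case the bid moves by at most $\delta_\alpha$. $\square$

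*Proof of Theorem 1.* Let $s$ be an $\varepsilon$-BNE of $G^d$ and $\sigma_i$ a deviation in $G$. Apply $\rho$ to its bids and then average over cells. By Lemmas 2 and 1, this gives a strategy of $G^d$ that earns at least $\tilde u_i(\sigma_i,s_{-i})-K\delta_\alpha-\delta_\tau$. It earns at most $\tilde u_i(s)+\varepsilon$, which proves the bound. The finite game $G^d$ has an equilibrium by Nash's theorem, and $\delta_\alpha$ and $\delta_\tau$ can be made arbitrarily small. $\square$

*Proof of Proposition 1.* We use two facts from the proof of Theorem 1 in Milgrom and Weber (1985). Under our assumption on the prior, the sets of distributional strategies are weakly compact. The expectation of a bounded measurable function of $(b,o)$ that is uniformly Lipschitz in $b$ is weakly continuous in the profile.

By Theorem 1, there are profiles $\sigma^m\to\sigma$ with $\ell(\sigma^m)\to0$. The sum of utilities is $\mathbb E[v-\max(b_1,b_2)]$, so it converges to its value at $\sigma$.

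Fix a deviation $\sigma_i'$ and $0<\eta<1/2$. Replace each of its bids $b$ by a uniform bid on $[b,b+\eta]$ with probability $x_i(b,b)$, and on $[b-\eta,b]$ otherwise. Always move up if $b<\eta$, and always move down if $b>1-\eta$. Call the result $\sigma_i^\eta$. Since $0\le v\le1$, bounded convergence gives
$$\lim_{\eta\to0}\tilde u_i(\sigma_i^\eta,\sigma_j)\ge\tilde u_i(\sigma_i',\sigma_j).$$
The bids of $\sigma_i^\eta$ have density at most $1/\eta$, so its payoff is Lipschitz in the rival's bid. Hence
$$\tilde u_i(\sigma_i^\eta,\sigma_j)=\lim_m\tilde u_i(\sigma_i^\eta,\sigma_j^m)\le\liminf_m\tilde u_i(\sigma^m).$$
It follows that the two best-response values against $\sigma$ sum to at most $\tilde u_1(\sigma)+\tilde u_2(\sigma)$. Thus $\sigma$ is a BNE. $\square$

## Appendix B: Proof of Theorem 2

### B.1. Conventions

These conventions also apply in Appendix C. The constructions depend on a large number $\Lambda$. Values are $0$ or $\Lambda$, and bids lie in $[0,\Lambda]$. The prior is a finite list of *entries*, each consisting of an observation profile, a value, and a weight. Dividing values and bids by $\Lambda$, and weights by their sum $N$, gives an auction as in Section 3.1.

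Fix a strategy profile. For an observation $S$, write $S_i$ for the random bid of bidder $i$ after $S$. Let $U_i^S(b)$ be the sum, over the entries in which she observes $S$, of the weight times her expected payoff from bidding $b$.

Call the profile *accurate* if no bidder can raise $\sum_S\mathbb E\,U_i^S(S_i)$ by more than $\Lambda^{-2}$. After normalization, this means that it is an $\varepsilon$-BNE with $\varepsilon=\Lambda^{-3}/N$. In an accurate profile, replacing the bids in a Borel set $J$ by a bid $b'$ gains little:
$$\mathbb E\big[(U_i^S(b')-U_i^S(S_i))\,\mathbf 1\{S_i\in J\}\big]\le\Lambda^{-2}.\tag{2}$$
Since $U_i^S(0)\ge0$, every bidder earns at least $-\Lambda^{-2}$. Summing over bidders gives
$$\text{weighted revenue}\ \le\ \text{weighted sum of values}+n\Lambda^{-2}.\tag{3}$$

A *cut at $t$* is an interval $J=[0,t)$ or $J=[0,t]$. *Bidding at the end of $J$* means letting $b'$ tend to $t$, from below in the first case and from above in the second. Inequality (2) remains true with the lower limit of $U_i^S(b')$.

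We suppose that accurate profiles exist along a sequence $\Lambda\to\infty$ and derive a contradiction. Every sufficiently large $\Lambda$ then gives the required auction. We pass to subsequences so that the finitely many bounded quantities we introduce converge and all selected indices are constant. In this appendix, the tie-breaking rule may change along the sequence.

### B.2. The Auction

Bidders $4,\dots,n$ have a single, uninformative observation. Let $E$ be the set of tuples $e=(i,j,k,l)\in\{1,2,3\}^4$ with $i\ne j$, $k\ne i$, and $l\ne j$. The observations of bidders 1, 2, and 3 are ordered as
$$\bot\ <\ X^e\ (e\in E)\ <\ M\ <\ Y^e\ (e\in E)\ <\ L\ <\ \top,$$
with any order inside the two families. Put $\kappa=1/20$ and $\theta=\kappa/16$. The entries are listed below, where rows (d) to (g) appear once for each $e=(i,j,k,l)\in E$.

| | Observations of bidders 1, 2, 3 | Value | Weight of each entry |
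|---|---|---|---|
| (a) | $(\bot,\bot,\bot)$, and each arrangement of $(L,\bot,\bot)$ and of $(\top,\bot,\bot)$ | $0$ | $\Lambda$ |
| (b) | each of the three arrangements of $(M,M,L)$ | $\Lambda$ | $1/\Lambda$ |
| (c) | $(M,M,M)$ | $0$ | $1$ |
| (d) | $i$ and $j$ see $X^e$, the third bidder $\top$ | $\Lambda$ | $\theta/\Lambda^2$ |
| (e) | $i$ sees $X^e$, $k$ sees $M$, the third $L$; likewise for $j$ and $l$ | $0$ | $1/\Lambda$ |
| (f) | $i$ and $j$ see $Y^e$, the third bidder $\bot$ | $0$ | $\theta/\Lambda$ |
| (g) | $i$ sees $Y^e$, $k$ sees $M$, the third $L$; likewise for $j$ and $l$ | $\Lambda$ | $1/\Lambda^2$ |

No profile of value $0$ dominates a profile of value $\Lambda$ coordinatewise. The profiles in (a) and (f) contain $\bot$, and no valuable profile does. Every valuable profile contains $L$ or $\top$, and (c) contains neither. A profile in (e) lacks $\top$, so it cannot dominate (d), and it contains an observation below $M$, so it cannot dominate (b) or (g). Assigning value $\Lambda$ exactly to the profiles that dominate a listed valuable profile proves part (i).

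### B.3. A Mass Point Is Forced

The weighted sum of values is $3+O(1/\Lambda)$, so by (3) the weighted revenue is eventually at most 4. Call a bid *idle* if it follows $\bot$, $L$, or $\top$, or comes from one of the bidders $4,\dots,n$. Every idle bid occurs in row (a), so its expectation is at most $4/\Lambda$. All idle bids are therefore below $1/8$ with probability $1-o(1)$.

Let $\{i,j,k\}=\{1,2,3\}$. Let $p_{ij}(b)$ be the probability that $i$ wins with bid $b$ in the entry of row (b) in which $i$ and $j$ observe $M$. Let $q_i(b)$ be her winning probability in row (c). Uniformly in $b$,
$$U_i^M(b)\le p_{ij}(b)+p_{ik}(b)-b\,q_i(b)+o(1).\tag{4}$$
For a cut $J$ at $t\in[1/4,5]$, write $g_r=\Pr(M_r\in J)$. After observing $M$, bidder $i$ earns at least
$$g_j+g_k-t\,g_jg_k-o(1)\tag{5}$$
by bidding at the end of $J$, uniformly in $J$. Here we use that idle bids are small, and that her payments in rows (b), (e), and (g) have weighted sum $O(1/\Lambda)$.

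Define
$$c=\min\{b:\Pr(M_r\le b)\ge\kappa\text{ for }r=1,2,3\}.$$

**Lemma 3.** *Eventually $1/4<c\le5$. Moreover, $\Pr(M_r<c)\to0$ for at least two bidders $r$.*

*Proof.* By minimality of $c$, some bidder $r_0$ has $\Pr(M_{r_0}<c)\le\kappa$. The revenue from row (c) is then at least $(1-\kappa)c$, so $c\le5$.

Take a cut $J$ at $t\in[1/4,5]$. Let bidder $i$ move her bids in $J$ after $M$ to the end of $J$. Since $p_{ik}\le g_k$ on $J$, (4) and (5) show that she gains at least
$$g_ig_j-\mathbb E\big[p_{ij}(M_i)\mathbf 1\{M_i\in J\}\big]-t\,g_1g_2g_3-o(1).$$
Add the same bound with $i$ and $j$ exchanged. The two expectations sum to at most $g_ig_j$, because one of the two bidders can win with a bid in $J$ only if both bid in $J$. By (2),
$$g_ig_j\,(1-2t\,g_k)\le o(1).\tag{6}$$

For $J=[0,1/4]$, this gives $g_ig_j\to0$, so eventually $c>1/4$. Now take $J=[0,c)$ and $k=r_0$. Since $2c\kappa\le1/2$, we get $g_r\to0$ for some bidder $r$. Applying (6) once more, with $k=r$, gives a second such bidder. $\square$

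Let $\tau_{ik}$ be the limit of the probability that $i$ wins when $i$ and $k$ both bid $c$, the third bidder bids as after $L$, and bidders $4,\dots,n$ follow their strategies. The object is always sold and idle bids are small, so $\tau_{ik}+\tau_{ki}=1$. For $k\ne i$, we say that

- $i$ is *held below by $k$* if $\Pr(M_k<c)\to0$ and $\tau_{ik}\ge1/2$;
- $i$ is *held above by $k$* if $\Pr(M_k=c)\to1$ and $\tau_{ik}\le1/2$.

**Lemma 4.** *Two distinct bidders are held below, or two distinct bidders are held above.*

*Proof.* The entries are symmetric in bidders 1, 2, and 3. By Lemma 3, we may assume that $\Pr(M_r<c)\to0$ for $r=1,2$. Let $g=\lim\Pr(M_3<c)$.

If $g=0$, then in each pair of bidders one is held below by the other. At most one bidder is not held below, and we are done.

Suppose that $g>0$. Put $\bar c=\lim c$, $a_r=\lim\Pr(M_r\le c)\ge\kappa$, and $h_r=1-a_r$. We show that $h_1=h_2=0$.

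By (4), the bids of bidder 3 below $c$ earn at most $o(1)$. She uses them with probability tending to $g>0$. By (2) and (5), bidding just above $c$ must satisfy $a_1+a_2-\bar c\,a_1a_2\le0$. Therefore
$$\bar c\ge2,\qquad \bar c\,a_1>1,\qquad \bar c\,a_2>1.\tag{7}$$

Next consider the bids above $c$ of all three bidders. By (4), in the limit these bids together earn at most
$$\sum_{i<j}(1-a_ia_j)-\bar c\,(1-a_1a_2a_3).$$
If each bidder unilaterally moves them to just above $c$, then by (5) the three resulting earnings sum to at least $\sum_i h_i(a_j+a_k-\bar c\,a_ja_k)$. Subtracting the first expression from the second and using (2) gives
$$h_1h_2(\bar c-1)+h_1h_3(\bar c\,a_2-1)+h_2h_3(\bar c\,a_1-1)\le0 .$$
By (7), at most one $h_r$ is positive.

If $h_1>0$, then $a_2=a_3=1$. By (4), the bids of bidder 1 above $c$ then earn at most $2-\bar c+o(1)\le o(1)$. By (5), bidding just below $c$ earns at least $g-o(1)$. This contradicts (2), so $h_1=0$. In the same way, $h_2=0$.

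Thus $\Pr(M_r=c)\to1$ for $r=1,2$. Among $\tau_{12}$, $\tau_{21}$, and $\tau_{31}$, two are at least $1/2$ or two are at most $1/2$. This proves the claim. $\square$

### B.4. The Contradiction

**Lemma 5.** *No two distinct bidders are held below, and no two distinct bidders are held above.*

*Proof.* We multiply all payoffs after $X^e$ and $Y^e$ by $\Lambda$. The bound in (2) becomes $1/\Lambda=o(1)$.

Suppose that $i$ is held below by $k$, and $j\neq i$ is held below by $l$. Let $e=(i,j,k,l)$. After $X^e$, bidder $i$ earns at most $\theta$ in row (d). Since $\Pr(M_k=c)\ge\kappa-o(1)$, a bid $b\ge c$ wins in row (e) with probability at least $\kappa/2-o(1)$, at a price above $1/4$. Its payoff is therefore at most
$$\theta-\kappa/8+o(1)=-\theta+o(1).$$
Comparing with the bid 0 in (2) gives $\Pr(X_i^e\ge c)\to0$. The same holds for $j$.

By bidding just below $c$, either bidder now wins in row (d) with probability $1-o(1)$ and in row (e) with probability $o(1)$. Each must therefore earn at least $\theta-o(1)$ after $X^e$. Together they earn at most $\theta$, the scaled total value of row (d). This is a contradiction.

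Suppose instead that $i$ is held above by $k$, and $j\ne i$ is held above by $l$. Again let $e=(i,j,k,l)$. After $Y^e$, a bid $b\le c$ wins in row (g) with probability at most $1/2+o(1)$, so it earns at most $1/2+o(1)$. Bidding just above $c$ earns bidder $i$ at least
$$1-\theta c\,\Pr(Y_j^e\le c)-o(1).\tag{8}$$
Since $\theta c\le5\theta<1/2$, (2) gives $\Pr(Y_i^e\le c)\to0$. The same holds for $j$.

By (8), each of the two bidders must then earn at least $1-o(1)$ after $Y^e$. But with probability $1-o(1)$, one of them wins the worthless object in row (f) at a price above $1/4$. Together they earn at most $2-\theta/4+o(1)$, a contradiction. $\square$

Lemmas 4 and 5 contradict each other. Hence, for all sufficiently large $\Lambda$, no tie-breaking rule admits an accurate profile. This proves Theorem 2. $\square$

## Appendix C: Proof of Theorem 3

We use the conventions of Appendix B.1, with new constants
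$$B=2^n+1,\qquad T=4B,\qquad \kappa=\frac1{4T},\qquad \theta=\frac{\kappa^{n-1}}{8n}.$$
The observations are $L<M<X$. The entry with state $\omega$ and profile $o$ has weight $m_\omega\prod_i p_\omega(o_i)$, as given in the following table.

| State $\omega$ | Value | $p_\omega(L)$ | $p_\omega(M)$ | $p_\omega(X)$ | $m_\omega$ |
|---|---|---|---|---|---|
| 1 | $0$ | 1 | 0 | 0 | $\Lambda$ |
| 2 | $\Lambda$ | 1 | 1 | 0 | $1/\Lambda$ |
| 3 | $0$ | 0 | 1 | $1/\Lambda$ | $1$ |
| 4 | $\Lambda$ | 0 | 0 | 1 | $\theta/\Lambda^2$ |

Given the state, the observations are i.i.d. with probabilities proportional to $p_\omega$. All $2\times2$ minors of the matrix $(p_\omega(S))$ are nonnegative. This proves part (i).

For part (ii), we treat arbitrary profiles of the first-price auction and symmetric profiles of the second-price auction together. In both formats, the winner pays between zero and her own bid.

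*Step 1: Bounds on bids.* By (3), the weighted revenue is eventually at most $B$. Suppose that all bidders observe $S$. In both cases under consideration, the price is then at least $t$ with probability at least $\Pr(S_i\ge t)^2$. Applying this to state 1 and to the all-$M$ profile of state 3 gives
$$t\,\Pr(L_i\ge t)^2\le B/\Lambda,\qquad t\,\Pr(M_i\ge t)^2\le B .$$
In particular, $\Pr(L_i\ge1/8)\to0$.

Let $c$ be the smallest bid with $\Pr(M_k\le c)\ge\kappa$ for all $k$. Some bidder $r_0$ has $\Pr(M_{r_0}<c)\le\kappa\le1/2$, and hence $c\le T$.

*Step 2: A mass point is forced.* Let $J$ be a cut at $t\in[1/4,T]$, and let $g_k=\Pr(M_k\in J)$. Summing over the rivals' observations in states 2 and 3 shows that bidding at the end of $J$ after $M$ earns bidder $i$ at least
$$\prod_{k\ne i}(1+g_k)-t\prod_{k\ne i}g_k-o(1),$$
uniformly in $J$.

To bound her actual payoff, implement uniform tie-breaking by independent uniform priorities. Let $\pi_{ik}$ be the probability that $M_i$ beats $M_k$, conditional on the bid and priority of bidder $i$. Ignoring payments, her conditional payoff is at most $\prod_{k\ne i}(1+\pi_{ik})$. If $M_i\in J$, then $\pi_{ik}\le g_k$ for all $k\neq i$. So, for any $j\ne i$,
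$$\prod_{k\ne i}(1+g_k)-\prod_{k\ne i}(1+\pi_{ik})\ge g_j-\pi_{ij}.$$
Moving her bids in $J$ to the end of $J$ thus gains at least
$$g_ig_j-\mathbb E\big[\pi_{ij}\mathbf 1\{M_i\in J\}\big]-t\prod_k g_k-o(1).$$
Add the same bound with $i$ and $j$ exchanged. The two expectations sum to $g_ig_j$, so (2) gives
$$g_ig_j\Big(1-2t\prod_{k\ne i,j}g_k\Big)\le o(1).$$

Taking $J=[0,1/4]$ shows that eventually $c>1/4$. Now take $J=[0,c)$. Since $n\ge3$, we can choose $i$ and $j$ different from $r_0$. The factor in parentheses is then at least $1-2T\kappa=1/2$. Hence some bidder $r$ has
$$\Pr(M_r<c)\to0.\tag{9}$$
In a symmetric profile, (9) holds for every bidder.

*Step 3: The contradiction.* Multiply all payoffs after $X$ by $\Lambda$. The total value in state 4 becomes $\theta$, and the entry of state 3 in which a given bidder observes $X$ and all her rivals observe $M$ gets weight 1.

In that entry, all rivals bid at most $c$ with probability at least $\kappa^{n-1}$. In a symmetric profile, they all bid exactly $c$ with probability at least $\kappa^{n-1}-o(1)$. In either format, a bid $b\ge c$ therefore wins and pays at least $c$ with probability at least $\kappa^{n-1}/n-o(1)$. Its payoff is at most
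$$\theta-\frac{\kappa^{n-1}}{4n}+o(1)=-\theta+o(1).$$
Comparing with the bid 0 in (2) gives $\Pr(X_i\ge c)\to0$ for every $i$.

By (9), a bidder $i\ne r$ who bids just below $c$ after $X$ earns at least
$$\theta\Big(1-\frac c\Lambda\Big)\prod_{k\ne i}\Pr(X_k<c)-c\prod_{k\ne i}\Big(\Pr(M_k<c)+\frac1\Lambda\Big)=\theta-o(1).$$
Bidder $r$ can secure zero. By (2), the payoffs after $X$ sum to at least $(n-1)\theta-o(1)\ge2\theta-o(1)$. They also sum to at most $\theta$. This contradiction proves Theorem 3. $\square$

## Appendix D: Proof of Theorem 4

Payoffs lie in $[-1,1]$. For a fixed tie-breaking rule and fixed Markov kernels, replacing $\varphi$ by $\varphi'$ changes each expected utility by at most $\|\varphi-\varphi'\|_1$. Hence $|\lambda(\varphi)-\lambda(\varphi')|\le2\|\varphi-\varphi'\|_1$, and the set $\{\lambda>0\}$ is open.

For density, fix $\varphi\in\mathcal D_n$ and $\eta\in(0,1)$, and take the auction and the constant $\varepsilon$ of Theorem 2. Split $[0,\eta]$ into one subinterval for each observation. Replace every bidder's observation by an independent uniform draw from its subinterval. Averaging a strategy over each subinterval gives a strategy of the finite-signal auction with the same payoffs, so every profile still has loss greater than $\varepsilon$.

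Next, move the value into the interior of $[0,1]$ by an independent uniform amount of at most $\varepsilon/4$. This gives a density $\psi\in\mathcal D_n$, with all observations in $[0,\eta]$, such that $\lambda(\psi)\ge\varepsilon/2$. Define
$$\varphi'=(1-\eta)\,\varphi\,\mathbf 1\{o_i>\eta\text{ for all }i\}+m\,\psi,$$
where $m$ makes the total mass equal to one. Then $m\ge\eta>0$ and $\|\varphi-\varphi'\|_1\le2m$, and $m\to0$ as $\eta\to0$.

Under $\varphi'$, a bidder with an observation in $[0,\eta]$ knows that the profile was drawn from $\psi$. Deviations confined to these observations show that $\lambda(\varphi')\ge m\varepsilon/2>0$. This proves density.

The remaining claims follow because smooth, strictly positive densities are dense in $\mathcal D_n$, and because $\lambda(\varphi)=0$ whenever a BNE exists under some tie-breaking rule. $\square$
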